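# A Short Proof of Convergence of Randomized Smoothing for Near-Convex Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper concerns the theorem of Minin and Vakhitov on mean-square convergence of randomized smoothing for the sum of a strongly convex function and a bounded corruption. We derive it from a single averaging inequality, which replaces all three auxiliary results of the original proof. The printed statement needs a correction: one factor $L$ should be $L^2$, and two variance terms are missing. Examples show that it is false if any of these changes is omitted. We prove the corrected theorem in full, both after finitely many steps and asymptotically, under a weaker step size condition and with smaller constants.**

## I. Introduction

Algorithms that estimate a gradient from function values at random nearby points have been studied for decades [1]–[4]. On average they follow the gradient of a smoothed cost function, so they can pass over shallow local minima. Minin and Vakhitov [5] quantified this for near-convex functions $f=f_0+v$, where $f_0$ is strongly convex and $v$ is a bounded corruption. Their main result, the first of the two statements labelled Theorem 2 in [5], says that with a fixed step the estimates approach a neighbourhood of the minimum at a geometric rate.

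The proof in [5] first shows that smoothing preserves strong convexity and the Lipschitz constant of the gradient. It then bounds the displacement of the minimum. Next it bounds the variance of the gradient estimate around one minimum and transfers this bound to the other. Finally it expands the squared error and estimates the cross terms.

We know of no other proof of this theorem, but several analyses are close. Nesterov and Spokoiny [6] treat the Gaussian kernel, also through the smoothed function and separate bias and moment estimates. Ajalloeian and Stich [7] give a short analysis of biased stochastic gradients, which takes such estimates as input and imports them from [6]. Dalalyan and Karagulyan [8] combine contraction of the gradient step with a split into bias and variance, both assumed bounded. Tran, Du and Zhang [9] study a strongly convex function with an oscillating perturbation, for a deterministic quadrature method.

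Our approach is to subtract the linear map $x\mapsto\frac{L+\mu}{2}x$ from $\nabla f_0$. This is the classical loop transformation of control theory [10]; see [11] for that viewpoint in optimization. The bias–variance recursion that ends our proof is also standard [8], [12]. What we add is the observation that three objects are averages of $\nabla f_0$ over centred shifts:

- the gradient of the smoothed function;
- the mean of the gradient estimate for $f_0$;
- each central difference of $f_0$, up to a scalar product with its direction.

Such an average leaves a linear map unchanged, so one inequality controls all three. We never need the smoothed function to be convex, nor a bound on the distance between the two minima. The only result we cite in the proof is a textbook inequality about $\nabla f_0$.

Section II gives the assumptions. Section III contains the proof and the comparison with the constants of [5]. Section IV shows why the printed constants must be corrected.

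## II. Problem Setting

Let $f=f_0+v$ on $\mathbb R^q$. The function $f_0$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L$, and its minimum is at $\theta_0$. Put

$$m=\frac{L+\mu}{2},\qquad \ell=\frac{L-\mu}{2}.$$

By [13, Theorem 2.1.12], for all $y,z$ the vector $\Delta=\nabla f_0(y)-\nabla f_0(z)$ satisfies

$$(L+\mu)\langle\Delta,y-z\rangle\ge\|\Delta\|^2+\mu L\|y-z\|^2 .$$

Since $m^2-\mu L=\ell^2$, completing the square rewrites this as

$$\|\nabla f_0(y)-\nabla f_0(z)-m(y-z)\|\le\ell\|y-z\|.\tag{1}$$

For a twice differentiable function, (1) just says that the eigenvalues of the Hessian lie in $[\mu,L]$.

### A. Averaging Kernel

The kernel $h$ is a probability density on $\mathbb R^q$ with mean zero and finite second moment. It has a locally integrable weak gradient $h'(u)=d(u)p(u)$, where $p$ is the sampling density. A kernel on a smaller domain is extended by zero, and existence of the weak gradient expresses the vanishing of boundary terms used in [5].

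Let $\xi$ have density $h$ and let $u$ have density $p$. We write

$$h_1=E\|\xi\|,\qquad d_k=E\|d(u)\|^2\|u\|^k,$$

and assume that $d_2$ and $d_4$ are finite. The condition on $d_4$ is not stated in [5], but Section IV-C shows that it cannot be dropped.

If $F(0)=0$ and $\nabla F$ is Lipschitz, integration by parts gives

$$E\,d(u)F(u)=-E\,\nabla F(\xi).\tag{2}$$

Indeed, $|F(u)|\le c(\|u\|+\|u\|^2)$, so both sides converge absolutely. A smooth cutoff between radii $R$ and $2R$ adds a term of order $\int_{\|u\|\ge R}h(u)(1+\|u\|)\,du$, which tends to zero.

Fix a smoothing radius $b>0$. Let $\theta_*$ be a minimum point of $f_h(x)=Ef_0(x-b\xi)$. One exists because $f_h$ is continuous and $f_h\ge f_0$ by Jensen's inequality. We use only the equation $E\nabla f_0(\theta_*-b\xi)=0$.

### B. "Corruption" Properties

The function $v$ is measurable. There are constants $C_1=C_1(b)$ and $C_2=C_2(b)$ such that, for all $x$,

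$$\|E\,d(u)v(x\pm bu)\|\le C_1,\qquad E\|d(u)\|^2v^2(x\pm bu)\le C_2.\tag{3}$$

These are the conditions of [5] as they are used in its proofs, where the second integral serves as an expectation. The first condition is written there with one sign. However, [5] treats the two-point estimate as unbiased for the gradient of the smoothed $f$, which presupposes an even kernel, and then the two signs give the same condition. We do not require $h$ to be even.

## III. Algorithm

The two-point algorithm of [5] with a fixed step $\alpha>0$ is

$$\hat\theta_{n+1}=\hat\theta_n-\frac{\alpha}{N}\sum_{j=1}^N g(\hat\theta_n,u_{n,j}),\qquad g(x,u)=d(u)\,\frac{f(x-bu)-f(x+bu)}{2b}.\tag{4}$$

The samples $u_{n,j}$ have density $p$ and are independent of each other and of $\hat\theta_0$, which is deterministic or square integrable. The bounds to be proved have the form

$$E\|\hat\theta_n-\theta\|^2\le(1-\nu)^nE\|\hat\theta_0-\theta\|^2+\frac{\phi}{\nu}\big(1-(1-\nu)^n\big),\qquad \limsup_{n\to\infty}E\|\hat\theta_n-\theta\|^2\le\frac{\phi}{\nu}.\tag{5}$$

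The statement in [5] takes $\theta=\theta_*$, while the last displays of its proof take $\theta=\theta_0$. We prove both versions. (The finite-step display in [5] has $\hat\theta_{n+1}$ on the left, where its recursion gives $\hat\theta_n$.)

### A. Properties of the algorithm

**Lemma 1.** For every integrable random vector $w$ with $Ew=0$ and all $x,z$,

$$\|E\nabla f_0(x+w)-\nabla f_0(z)-m(x-z)\|\le\ell\big(\|x-z\|+E\|w\|\big).$$

**Proof.** Put $y=x+w$ in (1) and take expectations. On the left use $\|E(\cdot)\|\le E\|\cdot\|$ and $Ew=0$, and on the right use the triangle inequality. ∎

**Theorem 1.** Suppose that for some $\epsilon>0$

$$\nu=2\alpha\mu-\frac{\epsilon^2}{2}-\alpha^2L^2\Big(1+\frac{5d_2}{N}\Big)\in(0,1).$$

Then the algorithm (4) satisfies (5), both for $\theta=\theta_*$ and for $\theta=\theta_0$, with

$$\phi=b^2h_1^2+\frac{2\alpha^2C_1^2}{\epsilon^2b^2}+\psi,\qquad \psi=\frac{\alpha^2}{N}\Big(3\ell^2b^2d_4+\frac{3C_2}{2b^2}\Big).$$

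**Note.** The three terms of $\phi$ account for the smoothing, the corruption that survives smoothing, and the sampling.

**Proof.** Fix $x$, and put $r=\|x-\theta\|$, $t=bh_1$ and $g=g(x,u)$. We use Lemma 1 with three choices of $w$.

*The centre.* We have $\|\nabla f_0(\theta)\|\le\ell t$. This is trivial for $\theta_0$, and for $\theta_*$ it is Lemma 1 with both points equal to $\theta_*$ and $w=-b\xi$. Hence, for every centred $w$, Lemma 1 with $z=\theta$ gives

$$\|E\nabla f_0(x+w)-m(x-\theta)\|\le\ell\,(r+t+E\|w\|).\tag{6}$$

*The mean.* Take $w=\pm b\xi$ with an independent fair sign. By (2), the contribution of $f_0$ to $Eg$ is $E\nabla f_0(x+w)$. By (3), the contribution of $v$ has norm at most $C_1/b$. So (6) gives

$$\|x-\theta-\alpha Eg\|\le\rho r+2\alpha\ell t+\frac{\alpha C_1}{b},\qquad \rho=|1-\alpha m|+\alpha\ell=\max(1-\alpha\mu,\ \alpha L-1).$$

Here $\rho^2+4\alpha^2\ell^2\le1-2\alpha\mu+\alpha^2L^2$. Indeed, for the two possible values of $\rho$ the difference is $4\alpha^2\ell\mu$ or $4\alpha\ell(1-\alpha\ell)$, and $\nu>0$ forces $\alpha\ell\le\alpha L/2<1$. The Cauchy–Schwarz inequality with the vector $(\rho,\,2\alpha\ell,\,\epsilon/\sqrt2)$ now yields

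$$\|x-\theta-\alpha Eg\|^2\le\Big(1-2\alpha\mu+\alpha^2L^2+\frac{\epsilon^2}{2}\Big)\Big(r^2+t^2+\frac{2\alpha^2C_1^2}{\epsilon^2b^2}\Big).\tag{7}$$

*The second moment.* For fixed $u$, take $w$ uniform on the segment from $-bu$ to $bu$. Then $E\|w\|=b\|u\|/2$, and (6) with $m+\ell=L$ gives

$$\frac{|f_0(x+bu)-f_0(x-bu)|}{2b}=\big|\langle E\nabla f_0(x+w),u\rangle\big|\le(Lr+\ell t)\|u\|+\frac{\ell b}{2}\|u\|^2 .$$

By (3), the contribution of $v$ to $g$ has second moment at most $C_2/b^2$. Cauchy–Schwarz gives $(A+B+D)^2\le4A^2+12B^2+\frac32D^2$, and also $4(Lr+\ell t)^2\le L^2(2r+t)^2\le5L^2(r^2+t^2)$. Therefore

$$E\|g\|^2\le5d_2L^2(r^2+t^2)+3\ell^2b^2d_4+\frac{3C_2}{2b^2}.\tag{8}$$

*The recursion.* The samples are independent, so

$$E\big\{\|\hat\theta_{n+1}-\theta\|^2\,\big|\,\hat\theta_n=x\big\}\le\|x-\theta-\alpha Eg\|^2+\frac{\alpha^2}{N}E\|g\|^2 .$$

Substitute (7) and (8). The coefficients of $r^2+t^2$ add up to $1-\nu$, and in particular the first factor in (7) is less than $1$. Thus

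$$E\|\hat\theta_{n+1}-\theta\|^2\le(1-\nu)E\|\hat\theta_n-\theta\|^2+\phi,\tag{9}$$

and (5) follows by induction. ∎

**Note.** The first step and strong convexity give $\|\theta_*-\theta_0\|\le\frac{L-\mu}{2\mu}bh_1$. This is less than half the bound in Theorem 1 of [5].

### B. Comparison with the published constants

This subsection checks that nothing has been lost. The constants printed in [5] are

$$\nu_P=2\alpha\mu-\frac{\epsilon^2}{2}-\alpha^2\Big(\frac{6d_2L^2-\mu^2}{N}+L\Big),$$

$$\phi_P=\frac{\alpha^2}{2\epsilon^2}\Big(\frac{2C_1}{b}(1+2\alpha L)+\frac{\alpha}{N}\Big(2C_1L+\frac{6L^3}{\mu}bh_1d_2\Big)\Big)^2+\frac{L^2}{\mu^2}b^2h_1^2+\frac{C_1^2}{b^2}.$$

The last $L$ in $\nu_P$ comes from bounding $\|\nabla f_h(x)\|^2$ by $L\|x-\theta_*\|^2$, where the correct factor is $L^2$. Let $\bar\nu$ denote $\nu_P$ with this factor corrected.

In addition, the proof of Lemma 2 in [5] produces the terms $\frac32L^2b^2d_4$ and $\frac32C_2/b^2$ and then omits them. Restoring them adds $\frac{3\alpha^2}{2N}(L^2b^2d_4+C_2/b^2)$ to $\phi_P$. This amount is at least our $\psi$.

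**Corollary 1.** Let $\theta$ be $\theta_*$ or $\theta_0$.

(a) If $\bar\nu\in(0,1)$, then (5) holds with the constants $\bar\nu$ and $\phi_P+\psi$. If $L\le1$, the same statement holds with $\nu_P$ in place of $\bar\nu$.

(b) If also $C_2\le NC_1^2$ and $d_4\le10d_2h_1^2$, then $\psi$ can be omitted in (a).

**Note.** Part (a) is the corrected main theorem of [5]. For the Gaussian kernel with $p=h$ we have $d_4/d_2=q+4$ and $h_1^2\ge2q/\pi$, so the last condition in (b) holds in every dimension. For that kernel the printed constants are therefore valid unchanged when $L\le1$ and $N\ge C_2/C_1^2$.

**Proof.** Take $F(u)=u^{(1)}$, the first coordinate, in (2). This gives $1\le E\|d(u)\|\|u\|\le\sqrt{d_2}$. Hence $5d_2L^2\le6d_2L^2-\mu^2$ and $\bar\nu\le\nu$. Also $\nu<2\alpha\mu-\alpha^2L^2\le1$, and $\nu_P\le\bar\nu$ if $L\le1$. So Theorem 1 applies. Discarding nonnegative terms gives

$$\phi_P\ge\frac{2\alpha^2C_1^2}{\epsilon^2b^2}(1+4\alpha L)+\frac{L^2}{\mu^2}b^2h_1^2.\tag{10}$$

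Thus $\phi\le\phi_P+\psi$. The recursion (9) remains true with the weaker constants, which proves (a).

For (b), the condition $\nu>0$ implies $\epsilon^2<4\alpha L$ and $5\alpha^2L^2d_2<N$. Consequently

$$\frac{3\alpha^2C_2}{2Nb^2}\le\frac{2\alpha^2C_1^2}{\epsilon^2b^2}\,4\alpha L,\qquad \frac{3\alpha^2\ell^2d_4}{N}\le\frac32\Big(1-\frac{\mu}{L}\Big)^2h_1^2\le\Big(\frac{L^2}{\mu^2}-1\Big)h_1^2 .$$

Together with (10), these give $\phi\le\phi_P$. ∎

## IV. Examples

The following examples show that none of the three corrections can be omitted in general. They apply to either choice of $\theta$. In all of them $q=b=1$ and $h$ is the standard normal density. In the first two $p=h$, so $d(u)=-u$ and $d_2=3$.

### A. The step size condition

Take any $L=\mu>1$, with $f_0(x)=Lx^2/2$, $v=0$, $\hat\theta_0=1$ and $2/L<\alpha<2$. Then

$$\nu_P=\alpha L(2-\alpha)-\frac{17\alpha^2L^2}{N}-\frac{\epsilon^2}{2}$$

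lies in $(0,1)$ for suitable $N$ and $\epsilon$. But $g(x,u)=Lxu^2$, so $E\hat\theta_n=(1-\alpha L)^n$ is unbounded. Thus for every $L>1$ the printed condition admits a divergent algorithm.

### B. The variance of the corruption

Take $f_0(x)=x^2/2$, $v(x)=\omega(\sin\omega x+\sin2\omega x)$, $N=1$ and $\alpha=\epsilon^2=1/18$. Then $\nu_P=\bar\nu=1/36$. Since $E\,u\sin\omega u=\omega e^{-\omega^2/2}$ and $E\,u\cos\omega u=0$, we may take $C_1=1$ for all large $\omega$. Then $\phi_P$ does not depend on $\omega$. On the other hand,

$$g(x,u)=xu^2+\omega\cos(\omega x)\,u\sin\omega u+\omega\cos(2\omega x)\,u\sin2\omega u .$$

By the Riemann–Lebesgue lemma, the covariance matrix of $(u^2,\ u\sin\omega u,\ u\sin2\omega u)$ tends to $\mathrm{diag}(2,\frac12,\frac12)$ as $\omega\to\infty$. Its eigenvalues therefore exceed $\frac14$ for large $\omega$. With $c=\cos^2\omega x$ we have

$$\cos^2\omega x+\cos^22\omega x=4c^2-3c+1\ge\tfrac7{16}.$$

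So $\operatorname{Var}g(x,u)\ge\omega^2/10$ for every $x$, and for all $n\ge1$

$$E|\hat\theta_n-\theta|^2\ge\operatorname{Var}\hat\theta_n\ge\frac{\alpha^2\omega^2}{10}.$$

This exceeds $\phi_P/\nu_P$ when $\omega$ is large. Here $\ell=0$, so the failure is due to the missing $C_2$ term alone. The example also contradicts the variance bound in the second Theorem 2 of [5], which likewise omits $C_2$.

### C. The fourth moment

Let $p(u)$ be proportional to $(1+u^2)^3e^{-u^2}$. Then $d^2(u)p(u)$ is proportional to $u^2(1+u^2)^{-3}$, so $d_2<\infty$ and $d_4=\infty$. Take $N=1$, $v=0$ and

$$f_0(x)=\tfrac14\big(x^2+\max(x,0)^2\big),$$

for which $\mu=\frac12$ and $L=1$. For suitable small $\alpha$ and $\epsilon$ we have $\nu_P=\bar\nu\in(0,1)$, and $\phi_P$ is finite. However, for each $x$,

$$|f_0(x+u)-f_0(x-u)|\sim u^2/4\qquad\text{as }|u|\to\infty .$$

Hence $Eg^2(x,u)=\infty$ for each $x$, and $E|\hat\theta_n-\theta|^2=\infty$ for all $n\ge1$.

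## V. Conclusion

Convergence of randomized smoothing for near-convex functions follows from one inequality for centred averages of $\nabla f_0$. Used three times, it bounds the gradient at the smoothed minimum, the mean step and the second moment of the estimate. The same argument covers the minimum of $f_0$ and the minimum of its smoothing. It recovers the main theorem of [5] with the three corrections required by the examples, and gives conditions under which the printed constants stand.

We have not tried to optimize the constants. Finding the best dependence of the limiting error on the kernel and on the sampling density is a natural next question.
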